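# The length of simultaneous intervals for balanced block designs under generalized family-wise error control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverting the empirical likelihood tests of Kim, MacEachern and Peruggia gives intervals for all pairwise differences among $p$ treatments such that, with asymptotic probability $1-\alpha$, fewer than $v$ fail to cover. We determine how much shorter any intervals with this guarantee can be. The design is balanced with block size $b$, and the within-block covariance is unknown. The number of blocks tends to infinity first, and then $p\to\infty$ with $v=o(p^2)$ and $\alpha<1/2$ fixed. Coverage must be uniform in the treatment effects, and randomization is allowed. Our criterion is the median of the standardized average half-length under the least favourable block distribution. Empirical likelihood attains $\{2+o(1)\}\{\log(p^2/v)\}^{1/2}$, which we show to be minimax over the effects. When the effects are equal, the optimum has order
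$$\{\log(1+p^{3/2}/v)+(b/p)\log(p^2/v)\}^{1/2}.$$
Improvement by an unbounded factor is therefore possible there exactly when $b=o(p)$ and $v\ge p^{3/2-o(1)}$. For $b=o(p)$ and $v=p^{\beta+o(1)}$ with $\beta<3/2$, we find the exact constant. It changes form at $\beta=3/4$ and $\beta=1$, and does not depend on $\beta$ between them.

**Keywords:** Block design; Empirical likelihood; Generalized family-wise error rate; Lower bound; Pairwise comparisons.

**AMS Subject Classification:** 62G15; 62G20; 62J15; 62K10.

## 1. Introduction

An experiment with $p$ treatments generates $m=p(p-1)/2$ pairwise comparisons. Simultaneous confidence intervals (SCIs) that must all cover become long as $p$ grows. The generalized family-wise error rate (gFWER) relaxes the requirement by bounding only the probability of $v$ or more errors (Lehmann and Romano 2005; Romano and Wolf 2007).

Kim, MacEachern and Peruggia (2023) developed gFWER control for block designs through empirical likelihood. Their asymptotic Monte Carlo (AMC) and nonparametric bootstrap (NB) procedures estimate a common cutoff from a multivariate chi-square limit, and need no model for the within-block covariance. They assessed the resulting SCIs by average length, for all pairwise comparisons in a balanced incomplete block design. We ask how small that average can be made.

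Much is known about the length of confidence sets in other settings. Pratt (1961) minimized the expected length of one interval at a chosen parameter value, and Casella and Hwang (2012) review later shrinkage constructions. For $p$ independent normal means, a confidence ball can have radius of order $p^{1/4}$ at a chosen point and no less (Li 1989; Baraud 2004). A band covering every mean has expected maximal width of order at least $(\log p)^{1/2}$ at every point (Genovese and Wasserman 2008, Theorem 2). Adaptation becomes possible when a small set of points may be left uncovered (Cai, Low and Ma 2014), or when only average coverage is required (Armstrong, Kolesár and Plagborg-Møller 2022). More recently, Su (2027) found the minimax excess of SCI widths over the Gaussian critical value under moment conditions, with every interval required to cover.

To our knowledge, the optimal length for pairwise comparisons as a function of $v$ has not been determined. Two features separate this problem from those above. One misjudged treatment can spoil $p-1$ intervals, and the dependence among the treatment means is governed jointly by an arbitrary covariance matrix and the block size. This article gives matching lower and upper bounds that account for both. We work with balanced designs and $v=o(p^2)$, letting the number of blocks grow before $p$ does. The empirical likelihood intervals turn out to be first-order minimax. At equal effects, the available improvement has transitions at $v=p^{3/4}$, $p$ and $p^{3/2}$ when $b=o(p)$, and it is bounded in the worst case over covariances when $b$ is proportional to $p$.

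Section 2 defines the problem. Section 3 states the bounds, and Section 4 constructs procedures that attain them. Section 5 discusses what remains open. All proofs are in the Appendix.

## 2. Preliminaries

### 2.1. Balanced block designs

Each of $n$ blocks contains $b$ of the $p$ treatments. Every treatment appears in $r=nb/p$ blocks and every pair in $\gamma r$ blocks, where $\gamma=(b-1)/(p-1)$. This includes the one-way layout ($b=1$) and complete blocks ($b=p$). For given $p$ and $b$, we let $n\to\infty$ along any sequence of such designs.

Block $i$ carries a vector $X_i=\theta+e_i\in\mathbb R^p$, of which only the coordinates in the block are observed. The $e_i$ are independent with common distribution $F\in\mathcal F$, the class of distributions with mean zero and finite, positive definite covariance $\Sigma$. To fix the scale, let $\mathcal F_1$ be the subclass with $\max_k\Sigma_{kk}=1$. With $\bar X$ the vector of treatment means and $Y=\sqrt r\,\bar X$, the Lindeberg–Feller theorem gives
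$$Y-\sqrt r\,\theta\to N(0,M)\ \text{ in distribution},\qquad M=(1-\gamma)\operatorname{diag}(\Sigma)+\gamma\Sigma. \tag{1}$$

We write $d_{kl}$ for the contrast vector with $d_{kl}^\top\theta=\theta_k-\theta_l$, and put $\sigma_{kl}^2=d_{kl}^\top Md_{kl}$ and $\Pi=I_p-p^{-1}\mathbf 1\mathbf 1^\top$. The symbol $|\cdot|$ denotes Euclidean norm, length or cardinality, and $\bar\Phi$ is the standard normal upper tail.

### 2.2. Valid intervals and their length

A procedure reports intervals $I_{kl}$ for $\theta_k-\theta_l$, $k<l$. It may use all the data and independent randomization. Let $V$ be the number of intervals that miss their targets.

**Definition 1.** A procedure is *valid at level $\alpha$* if, for every $F\in\mathcal F$,
$$\limsup_{n\to\infty}\ \sup_{\theta\in\mathbb R^p}P_{\theta,F}(V\ge v)\le\alpha .$$

Define the standardized average half-length and, for $0\le S\le\infty$, a neighbourhood of the complete null hypothesis by
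$$H=\frac{\sqrt r}{2m}\sum_{k<l}|I_{kl}|,\qquad \Theta_n(S)=\{\theta: r|\Pi\theta|^2\le S\}.$$
The optimal length is
$$\mathcal L(S)=\inf\ \sup_{F\in\mathcal F_1}\ \limsup_{n\to\infty}\ \sup_{\theta\in\Theta_n(S)}\operatorname{med}_{\theta,F}(H),$$
where the infimum is over valid procedures and med is the smallest median. The set $\Theta_n(S)$ specifies only where length is assessed. Validity is always required on all of $\mathbb R^p$.

### 2.3. Empirical likelihood intervals

Let $c_\alpha$ be the $(1-\alpha)$th quantile of the $v$th largest of the variables $(d_{kl}^\top U)^2/\sigma_{kl}^2$, where $U\sim N(0,M)$. The AMC and NB cutoffs estimate $c_\alpha$ consistently, the latter under fourth moments (Kim et al. 2023, Theorems 4.1 and 4.2). With any consistent cutoff, the empirical likelihood intervals are translation equivariant and have endpoints
$$\bar X_k-\bar X_l\pm\sigma_{kl}(c_\alpha/r)^{1/2}+o_P(r^{-1/2}). \tag{2}$$
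This standard expansion is verified in the Appendix. For every $S$, the counterpart of $\mathcal L(S)$ for these intervals is therefore
$$\mathcal L^{\rm EL}=\sup_{F\in\mathcal F_1}\ \frac{\sqrt{c_\alpha}}m\sum_{k<l}\sigma_{kl}.$$

## 3. Asymptotics for the optimal length

### 3.1. Matching lower and upper bounds

The quantities above are already limits in $n$. We study them under the following condition, with $b$, $v$ and $S$ allowed to depend on $p$.

*Condition 1.* The level $\alpha\in(0,1/2)$ is fixed, $p\to\infty$, $1\le b\le p$ and $1\le v=o(p^2)$.

The first result rules out a first-order improvement that holds for all treatment effects.

**Theorem 3.1.** *Under Condition 1,*
$$\mathcal L(\infty)\sim\mathcal L^{\rm EL}\sim2\{\log(p^2/v)\}^{1/2}.$$

The next result measures the improvement available when the effects are close together.

**Theorem 3.2.** *Assume Condition 1 and $0\le S\le p$. There are constants $c,C>0$, depending only on $\alpha$, such that for all large $p$,*
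$$c\,\psi\le\mathcal L(S)^2\le C\,\psi,\qquad \psi=\log\Big\{1+\frac{p(\sqrt p+S)}v\Big\}+\frac bp\log\frac{p^2}v .$$
*One procedure, which uses neither $S$ nor $F$, attains the upper bound. In particular, $\mathcal L(0)/\mathcal L^{\rm EL}\to0$ if and only if $b/p\to0$ and $\liminf\log v/\log p\ge3/2$.*

When each block contains a vanishing fraction of the treatments, the constant at the complete null can be identified. Define $\omega(\beta)\ge0$ by
$$\omega(\beta)^2=\begin{cases}2(1-\beta),&0\le\beta\le3/4,\\ 1/2,&3/4\le\beta\le1,\\ 3/2-\beta,&1\le\beta\le3/2,\\ 0,&3/2\le\beta\le2.\end{cases}$$

**Theorem 3.3.** *Under Condition 1, if $b/p\to0$ and $\log v/\log p\to\beta$, then*
$$\mathcal L(0)/(\log p)^{1/2}\to\omega(\beta).$$

*Remark 1.* The lower bounds use Gaussian blocks and remain true if $\Sigma$ is known. For $S=0$, translating the data shows that they hold at every $\theta$.

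*Remark 2.* If $b=o(p)$ and all variances equal one, the empirical likelihood half-length is $\{2+o(1)\}\{\log(p^2/v)\}^{1/2}$ uniformly over correlation matrices; see the proof of Theorem 3.1. In that case the gains in Theorems 3.2 and 3.3 are available for every correlation structure.

### 3.2. Illustration of the bounds

Table 1 evaluates the limit $\omega(\beta)/\{2(2-\beta)^{1/2}\}$ of $\mathcal L(0)/\mathcal L^{\rm EL}$. It is not monotone in $\beta$.

**Table 1.** Optimal length relative to empirical likelihood at equal effects, for $b=o(p)$ and $v=p^{\beta+o(1)}$.

| $\beta$ | 0 | 1/2 | 3/4 | 1 | 5/4 | 3/2 |
|---|---|---|---|---|---|---|
| Limiting ratio | 0.500 | 0.408 | 0.316 | 0.354 | 0.289 | 0 |

The proofs give the following picture. Suppose the data look like pure noise. For $0<t\le2^{-1/2}$, about $p^{1/2-t^2}$ treatments with ordinary sample means could still have effects of $t(\log p)^{1/2}$ standard errors.

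For $\beta<3/4$, the critical comparisons are between two such hidden treatments of opposite sign. For $3/4<\beta<1$, they are between one hidden treatment with $t=2^{-1/2}$ and all the ordinary treatments. That configuration spoils about $p$ intervals, so raising $v$ from $p^{3/4}$ to $p$ gains nothing to first order. For $\beta>1$, about $v/p$ hidden treatments can be ignored, and beyond $\beta=3/2$ all of them can.

The second term of $\psi$ has a different source. If groups of about $\sqrt v$ treatments share a random factor within blocks, one wrong comparison between two groups already produces $v$ errors. Each factor is averaged over at most $n=rp/b$ blocks, which explains the coefficient $b/p$.

The gain is not confined to undetectable effects. Take $b$ fixed, $v\sim p^2/\log p$ and $S=p/(\log p)^2$, which is far above the detection scale $\sqrt p$. Then $\mathcal L(S)$ has order $(\log p)^{-1/2}$, whereas $\mathcal L^{\rm EL}\to\infty$.

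## 4. Procedures attaining the bounds

### 4.1. Reduction to independent means

We first remove the unknown covariance. What remains is a problem about $W\sim N(\nu,I_p)$ that needs to be solved only on a bounded set.

**Definition 2.** A *local rule* consists of a bounded Borel set $\mathcal A\subset\mathbb R^p$ with Lebesgue-null boundary and nonempty compact intervals $J_{kl}(w)$ with almost everywhere continuous endpoints, such that for every $\nu\in\mathbb R^p$,
$$P_\nu\{W\in\mathcal A,\text{ and }\nu_k-\nu_l\notin J_{kl}(W)\text{ for at least }v/2\text{ pairs}\}\le\alpha/4 .$$
Its average half-length is $H_J(w)=(2m)^{-1}\sum_{k<l}|J_{kl}(w)|$.

Estimate each $\Sigma_{kl}$ by the sample covariance over the blocks containing both treatments, and project the result onto the positive semidefinite cone. This gives a consistent, translation invariant estimator $\hat\Sigma$. When $b=1$, only the diagonal is needed and we replace $\Sigma$ by its diagonal. Put $z^2=2\log\{8m/(\alpha v)\}$.

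**Algorithm 1.**

1. Compute $\hat\sigma^2=\max_k\hat\Sigma_{kk}$, $\ \hat B=(\hat\sigma^2I_p+\gamma\Pi\hat\Sigma\Pi)^{1/2}$ and $\hat R=\hat B-\hat\sigma I_p$.
2. Draw $\zeta\sim N\{0,\hat\sigma^2I_p-(1-\gamma)\Pi\operatorname{diag}(\hat\Sigma)\Pi\}$ and set $W=\hat B^{-1}(\Pi Y+\zeta)$.
3. If $W\in\mathcal A$, report
$$I_{kl}=r^{-1/2}\big\{\hat\sigma J_{kl}(W)+d_{kl}^\top\hat RW+\hat\sigma(2z\sqrt\gamma+p^{-1})[-1,1]\big\}.$$
4. Otherwise, or if $\hat\sigma=0$, report any intervals that are valid at level $\alpha/2$, such as those of AMC.

**Theorem 4.1.** *For fixed $p,b,v$ and any local rule, Algorithm 1 is valid at level $\alpha$. If $F\in\mathcal F_1$ and $\sqrt r\,\Pi\theta\to\mu$, then $\hat\sigma\to1$ in probability and $W\to N(\nu,I_p)$ in distribution for some $\nu$ with $|\nu|\le|\mu|$.*

When Step 3 is used, the reported intervals satisfy
$$H=\hat\sigma\{H_J(W)+2z\sqrt\gamma+p^{-1}\}. \tag{3}$$

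### 4.2. The norm rule

The first rule combines a confidence bound for $|\nu|^2$, as in Li (1989) and Baraud (2004), with intervals of the type used by Pratt (1961). For $t>0$, let $\kappa=2pt/v$. If $\kappa\le1$, put $J^t_{kl}=[-\sqrt\kappa,\sqrt\kappa]$. If $\kappa>1$, put $x=\{2\log(8\kappa/\alpha)\}^{1/2}$ and
$$K_k=[\min(0,w_k)-x,\ \max(0,w_k)+x],\qquad J^t_{kl}=\{a-a':a\in K_k,\ a'\in K_l\}.$$
The norm rule takes $\mathcal A=\{|w|^2\le3p\}$ and uses these intervals with $t$ equal to
$$\hat t(w)=2(|w|^2-p)_++192\sqrt p/\alpha .$$

**Theorem 4.2.** *The norm rule is a local rule. On $\mathcal A$ it satisfies $H_J(w)^2\le C\log\{1+p\hat t(w)/v\}$, where $C$ depends only on $\alpha$.*

### 4.3. The counting rule

For the exact constant we use exceedance counts, as in the higher criticism of Donoho and Jin (2004). Fix an integer $q\ge1$ and put
$$L=(\log p)^{1/2},\qquad\delta=\frac1{q\sqrt2},\qquad t_j=j\delta,\qquad D_j=p^{1/2-t_j^2}.$$
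Let $\mathcal A$ be the set of $w$ with $|w|^2\le2p$ and
$$C_j(w):=|\{k:|w_k|>2t_jL\}|\le2p\bar\Phi(2t_jL)+D_j\log p,\qquad j=1,\dots,q.$$
Call $k$ *central* if $|w_k|\le\delta L$. If $k$ and $l$ are both central, put $J_{kl}=\{\omega(\beta)+4\delta\}L\,[-1,1]$. Otherwise put $J_{kl}=w_k-w_l+4L\,[-1,1]$.

**Theorem 4.3.** *Let $q$ and $\alpha$ be fixed, $p\to\infty$ and $\log v/\log p\to\beta\in[0,2]$. For all large $p$, the counting rule is a local rule. Moreover $P_0(W\in\mathcal A)\to1$, and $H_J\le\{\omega(\beta)+4\delta\}L+o(1)$ uniformly on $\mathcal A$.*

## 5. Discussion

Theorem 3.1 shows that a better cutoff or a more efficient estimator cannot reduce the worst-case length of the empirical likelihood intervals to first order. The gains in Theorems 3.2 and 3.3 come from giving up translation equivariance.

The results have limits. Theorem 3.2 identifies only an order, and we do not know the exact constant when $b$ is proportional to $p$ or when $v\ge p^{3/2-o(1)}$. The upper bounds let $n\to\infty$ first, so they do not say how much replication a given $p$ requires. Algorithm 1 is randomized and its constants are not tuned, and we make no claim for it with few treatments.

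Unbalanced designs and other families of contrasts remain open. The picture in Section 3.2 suggests that the transitions will then depend on how many comparisons each treatment enters.

## References

Armstrong, T.B., Kolesár, M., and Plagborg-Møller, M. (2022), 'Robust empirical Bayes confidence intervals', *Econometrica*, 90, 2567–2602.

Baraud, Y. (2004), 'Confidence balls in Gaussian regression', *Annals of Statistics*, 32, 528–551.

Cai, T.T., Low, M., and Ma, Z. (2014), 'Adaptive confidence bands for nonparametric regression functions', *Journal of the American Statistical Association*, 109, 1054–1070.

Casella, G., and Hwang, J.T.G. (2012), 'Shrinkage confidence procedures', *Statistical Science*, 27, 51–60.

Donoho, D., and Jin, J. (2004), 'Higher criticism for detecting sparse heterogeneous mixtures', *Annals of Statistics*, 32, 962–994.

Gasparin, M., and Ramdas, A. (2024), 'Merging uncertainty sets via majority vote', arXiv:2401.09379.

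Genovese, C., and Wasserman, L. (2008), 'Adaptive confidence bands', *Annals of Statistics*, 36, 875–905.

Ingster, Y.I. (1997), 'Some problems of hypothesis testing leading to infinitely divisible distributions', *Mathematical Methods of Statistics*, 6, 47–69.

Kim, E., MacEachern, S.N., and Peruggia, M. (2023), 'Empirical likelihood for the analysis of experimental designs', *Journal of Nonparametric Statistics*, 35, 709–732; arXiv:2112.09206.

Lehmann, E.L., and Romano, J.P. (2005), 'Generalizations of the familywise error rate', *Annals of Statistics*, 33, 1138–1154.

Li, K.-C. (1989), 'Honest confidence regions for nonparametric regression', *Annals of Statistics*, 17, 1001–1008.

Pratt, J.W. (1961), 'Length of confidence intervals', *Journal of the American Statistical Association*, 56, 549–567.

Romano, J.P., and Wolf, M. (2007), 'Control of generalized error rates in multiple testing', *Annals of Statistics*, 35, 1378–1408.

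Su, Z.-Y. (2027), 'Optimal widths of simultaneous confidence intervals for high-dimensional means', arXiv:2612.47154.

## Appendix

We prove the results of Section 4 before those of Section 3. Throughout we use
$$2\bar\Phi(y)\le e^{-y^2/2},\qquad\bar\Phi(x+y)\le e^{-y^2/2}\bar\Phi(x)\qquad(x,y\ge0).$$
With $\xi(h)=\{(1/2-h)_+\}^{1/2}$, we also have
$$\omega(\beta)=\max\{\xi(h_1)+\xi(h_2):h_1,h_2\in[0,1],\ h_1+h_2\ge\beta\}. \tag{A1}$$
Indeed, if both $h_i\le1/2$, then $\beta\le1$ and concavity gives the maximum $\{2(1-\beta)\}^{1/2}$. If $h_2>1/2$, the best choice is $h_2=1$ and $h_1=(\beta-1)_+$. The larger of the resulting values is $\omega(\beta)$.

**Proof of (2).** Let $c_{ik}$ indicate that block $i$ contains treatment $k$, and write the block weights as $(1+u_i)/n$ with $\sum u_i=0$. The interval with cutoff $c$ is the range of the difference of the two weighted treatment means over
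$$2\sum_i\{u_i-\log(1+u_i)\}\le c.$$
On this set $\sum u_i^2$ is bounded. Hence, uniformly, the weighted difference equals $\bar X_k-\bar X_l+r^{-1/2}\sum u_ia_i+O_P(r^{-1})$, where
$$a_i=r^{-1/2}\{c_{ik}(X_{ik}-\bar X_k)-c_{il}(X_{il}-\bar X_l)\}.$$
Here $\sum a_i=0$, while $\sum a_i^2\to\sigma_{kl}^2$ and $\max|a_i|\to0$ in probability.

For small $\eta>0$, boundedly many $|u_i|$ exceed $\eta$, and they contribute $o_P(1)$ to $\sum u_ia_i$. The others satisfy $\sum u_i^2\le c\{1+O(\eta)\}$. Cauchy–Schwarz now gives $|\sum u_ia_i|\le\sigma_{kl}\sqrt c+o_P(1)$, and taking $u$ proportional to $\pm a$ attains this bound. ∎

**Proof of Theorem 4.1.** Fix $F$, and let $\sigma$, $B$ and $R$ be the limits of $\hat\sigma$, $\hat B$ and $\hat R$. The covariance in Step 2 is positive semidefinite because $\operatorname{diag}(\hat\Sigma)\preceq\hat\sigma^2I_p$. Write $W=\hat\nu+Z_n$, where $\hat\nu=\hat B^{-1}\sqrt r\,\Pi\theta$. The law of $(Z_n,\hat\Sigma)$ does not depend on $\theta$. By (1), $\Pi(Y-\sqrt r\theta)+\zeta\to N(0,B^2)$, so $Z_n\to N(0,I_p)$ in distribution. Since $B\succeq\sigma I_p$, the second assertion follows with $\nu=B^{-1}\mu$.

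For validity, use the exact identity
$$\sqrt r(\theta_k-\theta_l)=\hat\sigma(\hat\nu_k-\hat\nu_l)+d_{kl}^\top\hat RW-d_{kl}^\top\hat RZ_n .$$
If Step 3 is used and $V\ge v$, then one of two events occurs:

- $E_1$: at least $v/2$ pairs have $|d_{kl}^\top\hat RZ_n|>2z\hat\sigma\sqrt\gamma$.
- $E_2$: $W\in\mathcal A$, and at least $v/2$ pairs have $\hat\nu_k-\hat\nu_l\notin J_{kl}(W)+p^{-1}[-1,1]$.

If $\gamma=0$, then $\hat R=0$ and $E_1$ is empty. Otherwise, the inequality $\{(\sigma^2+y)^{1/2}-\sigma\}^2\le y$ for $y\ge0$ gives $R^2\preceq\gamma\Pi\Sigma\Pi$, so $|Rd_{kl}|^2\le4\gamma\sigma^2$. Markov's inequality yields $\limsup P(E_1)\le2me^{-z^2/2}/v=\alpha/4$.

For $E_2$, take any sequence $\theta_n$. Along a subsequence, either $|\sqrt r\,\Pi\theta_n|\to\infty$ or $\sqrt r\,\Pi\theta_n$ converges. In the first case $P(W\in\mathcal A)\to0$, because $\mathcal A$ is bounded.

In the second case, $(\hat\nu,W)\to(\nu,W_\infty)$ in distribution, with $\nu$ constant and $W_\infty\sim N(\nu,I_p)$. Pass to almost surely convergent versions. Almost surely, $W_\infty\notin\partial\mathcal A$ and all endpoints are continuous at $W_\infty$. For large $n$, the event $E_2$ then implies that $W_\infty\in\mathcal A$ and that at least $v/2$ of the $J_{kl}(W_\infty)$ miss $\nu_k-\nu_l$. Fatou's lemma and Definition 2 give $\limsup P(E_2)\le\alpha/4$. Step 4 contributes at most $\alpha/2$. ∎

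**Proof of Theorem 4.2.** First fix $t=\max(|\nu|^2,1)$. If $\kappa\le1$, then
$$\sum_{k<l}(\nu_k-\nu_l)^2\le pt=\kappa v/2,$$
so fewer than $v/2$ of the $J^t_{kl}$ miss.

If $\kappa>1$, then $x>1$, and $K_k$ misses $\nu_k$ only if both $|\nu_k|>x$ and $|W_k-\nu_k|>x$. At most $t$ indices satisfy the first inequality. The expected number of missed $\nu_k$ is thus at most $te^{-x^2/2}=t\alpha/(8\kappa)$. Each affects fewer than $p$ pairs, so Markov's inequality bounds the probability of $v/2$ or more missed pairs by $\alpha/8$.

The intervals increase with $t$, so it remains to bound $P(\hat t<t)$. Put $\Delta=|\nu|^2$ and $K=192/\alpha$. The event $\hat t<t$ requires $\Delta>K\sqrt p$ and $|W|^2-p<\Delta/2$. As $|W|^2-p$ has mean $\Delta$ and variance $2p+4\Delta$, its probability is at most
$$8p/\Delta^2+16/\Delta\le24/K=\alpha/8.$$
The endpoints are continuous off one sphere, so this is a local rule.

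On $\mathcal A$ we have $H_J=\sqrt\kappa$ if $\kappa\le1$, and $H_J=2x+p^{-1}\sum|w_k|\le2x+\sqrt3$ otherwise. Both are bounded by a multiple of $\{\log(1+\kappa/2)\}^{1/2}$ that depends only on $\alpha$. ∎

**Proof of Theorem 4.3.** Put $\Delta_j=E_\nu C_j-2p\bar\Phi(2t_jL)$. Every coordinate contributes a nonnegative amount to $\Delta_j$. Also $D_j\ge1$ and
$$\operatorname{Var}_\nu C_j\le E_\nu C_j\le D_j^2+\Delta_j .$$
Chebyshev's inequality gives $P_0(W\notin\mathcal A)\le q/(\log p)^2+2/p\to0$. On $\mathcal A$, at most a fraction $2/(\delta L)^2$ of the indices are noncentral. Pairs containing such an index contribute at most $16/(\delta^2L)$ to $H_J$, which proves the length bound.

We show that the probability in Definition 2 tends to zero uniformly in $\nu$. If $\Delta_j>2D_j\log p$ for some $j$, then
$$P_\nu(W\in\mathcal A)\le4(D_j^2+\Delta_j)/\Delta_j^2\le(\log p)^{-2}+2(\log p)^{-1}.$$
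Suppose instead that $\Delta_j\le2D_j\log p$ for all $j$. For large $p$, an index with $|\nu_k|\ge t_jL$ contributes at least $\bar\Phi(t_jL)-2\bar\Phi(2t_jL)\ge\bar\Phi(t_jL)/2$ to $\Delta_j$. Hence
$$|\{k:|\nu_k|\ge t_jL\}|\ \bar\Phi(t_jL)\le4D_j\log p. \tag{A2}$$

An index with $|\nu_k|\ge(t_j+\delta)L$ is central with probability at most $\bar\Phi(t_jL)$. One with $|\nu_k|\ge(t_q+2\delta)L$ is central with probability at most $p^{-\delta^2/2}\bar\Phi(t_qL)$. Recall that $D_q=1$. By (A2) and Markov's inequality, the following statements hold outside an event of probability at most $4q/\log p+4p^{-\delta^2/2}\log p+1/p$:

1. For each $j\ge1$, at most $D_j(\log p)^2$ central indices have $|\nu_k|\ge(t_j+\delta)L$.
2. No central index has $|\nu_k|\ge(t_q+2\delta)L$.
3. $\max_k|W_k-\nu_k|\le2L$.

By statement 3, every pair with a noncentral member is covered. Put a central index in class $0$ if $|\nu_k|<2\delta L$, and in class $j\in\{1,\dots,q\}$ if $t_j+\delta\le|\nu_k|/L<t_j+2\delta$. These classes exhaust the central indices. Class $j$ has at most $p^{h_j}(\log p)^2$ members, where $h_0=1$ and $h_j=1/2-t_j^2$ for $j\ge1$. In all cases $\xi(h_j)=t_j$.

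A missed pair from classes $j$ and $j'$ must have $t_j+t_{j'}>\omega(\beta)$, and then $h_j+h_{j'}<\beta$ by (A1). There are finitely many pairs of classes, so the number of misses is $o(v)$, and in particular less than $v/2$ for large $p$. The regularity requirements hold because all boundaries and discontinuities lie in a sphere and finitely many hyperplanes. ∎

**Preparation for the lower bounds.** Fix $\alpha'=(\alpha+1/2)/2$ and $0<\epsilon<(1/2-\alpha')/4$. In particular, $\epsilon<1/16$. A *sequence procedure* observes $W\sim N(\nu,I_p)$, may use independent randomization, and reports intervals for the $\nu_k-\nu_l$ with $\sup_\nu P_\nu(V\ge v)\le\alpha'$. We write $H$ for its average half-length.

Under $F=N(0,I_p)$, the residuals from the treatment means are independent of $Y$, and their law is free of $\theta$. A valid procedure is therefore a sequence procedure for all large $n$, with $W=Y$, $\nu=\sqrt r\theta$ and the same $H$.

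For an ordered pair, let $U_{kl}$ be the upper endpoint reported for $\nu_k-\nu_l$, or $-\infty$ if the interval is empty. A nonempty interval has length $U_{kl}+U_{lk}$.

**Lemma A.1.** *Let $\mathcal E$ be a set of at least $\epsilon p^2$ ordered pairs of distinct indices. Suppose the indices are independently marked high, marked low or left unmarked. Suppose each index occurring in $\mathcal E$ is high with probability at least $N_1/p$ and low with probability at least $N_2/p$, where*
$$\min(N_1,N_2)\ge12/\epsilon^2,\qquad N_1N_2\ge2v/\epsilon. \tag{A3}$$
*Then, with probability at least $1-\epsilon$, at least $v$ pairs $(k,l)\in\mathcal E$ have $k$ high and $l$ low. These pairs are distinct as unordered pairs.*

*Proof.* By erasing marks independently, we may assume the probabilities equal $N_1/p$ and $N_2/p$. The count $N$ of such pairs has $EN\ge\epsilon N_1N_2\ge2v$. Two of its summands have positive covariance only if they share their first index or their second index. Thus $\operatorname{Var}N\le(1+N_1+N_2)EN$, and
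$$P(N<EN/2)\le\frac{4(1+N_1+N_2)}{\epsilon N_1N_2}\le\frac{12}{\epsilon\min(N_1,N_2)}\le\epsilon .$$
No index has both marks, so $(k,l)$ and $(l,k)$ cannot both be counted. ∎

The next lemma uses a sparse mixture and a second-moment calculation of the kind introduced by Ingster (1997). The additional step is to count the perturbed treatments whose observations look ordinary.

**Lemma A.2.** *Define $T$ by $2\bar\Phi(T)=\epsilon^2$. For $i=1,2$, let $x_i\ge0$ and $0<\pi_i\le1/4$, with $\pi_i\le\epsilon^2/4$ if $x_i>0$. Let $Q$ be the joint law under which each index independently has one of five types, with probabilities $\pi_1,\pi_1,\pi_2,\pi_2,1-2\pi_1-2\pi_2$ and respective values $\nu_k=x_1,-x_1,x_2,-x_2,0$. If $N_i=p\pi_ie^{-(x_i+T)^2/2}$ satisfy (A3), then every sequence procedure has*
$$Q\{H\ge(1-8\epsilon)(x_1+x_2)\}\ge1-\alpha'-3\epsilon. \tag{A4}$$
*If also*
$$\pi_i\sinh(x_i^2/2)\le\epsilon/(6\sqrt p),\qquad i=1,2, \tag{A5}$$
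*then the same event has probability greater than $1/2$ under $\nu=0$.*

*Proof.* Call the first type high and the fourth type low. Given $W$ and the randomization, the types are independent. The marginal density of $W_k$ is at most $(2\pi)^{-1/2}$. So if $|W_k|\le T$, the posterior probabilities of high and low are at least $N_1/p$ and $N_2/p$. Let
$$\mathcal E=\{(k,l):k\ne l,\ |W_k|\le T,\ |W_l|\le T,\ U_{kl}<x_1+x_2\}.$$
A pair in $\mathcal E$ with $k$ high and $l$ low is missed. Lemma A.1 gives
$$\alpha'\ge Q(V\ge v)\ge Q(|\mathcal E|\ge\epsilon p^2)-\epsilon .$$

Since $Q(\nu_k\ne0)\le\epsilon^2$, we have $Q(|W_k|>T)\le2\epsilon^2$. The probability that more than $\epsilon p$ indices have $|W_k|>T$ is therefore at most $2\epsilon$. Outside this event and $\{|\mathcal E|\ge\epsilon p^2\}$, all but $2\epsilon p^2\le8\epsilon m$ unordered pairs have $\min(U_{kl},U_{lk})\ge x_1+x_2$. This proves (A4).

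The likelihood ratio of one coordinate against $N(0,1)$ is
$$\Lambda(w)=1+\sum_i2\pi_i\{e^{-x_i^2/2}\cosh(x_iw)-1\}.$$
Under $N(0,1)$, the term in braces has second moment $\cosh(x_i^2)-1=2\sinh^2(x_i^2/2)$. Minkowski's inequality and (A5) give $E_0(\Lambda-1)^2\le\epsilon^2/p$. The total variation distance between the two laws of $W$ is then at most $(e^{\epsilon^2}-1)^{1/2}/2\le\epsilon$. Finally, $1-\alpha'-4\epsilon>1/2$. ∎

**Proof of Theorem 3.1.** Markov's inequality gives $c_\alpha\le\bar c:=2\log\{m/(\alpha v)\}$. It also shows, as in Lehmann and Romano (2005), that the Wald intervals with estimated standard errors and cutoff $\bar c$ are valid. For $F\in\mathcal F_1$,
$$m^{-1}\sum_{k<l}\sigma_{kl}^2=p\operatorname{tr}(\Pi M)/m\le2p/(p-1).$$
Thus $\mathcal L(\infty)$ and $\mathcal L^{\rm EL}$ are both at most $\{2+o(1)\}\{\log(p^2/v)\}^{1/2}$.

For the lower bound, take any sequence procedure. Put $\rho=1-\epsilon$ and give $\nu$ the prior $N\{0,(\rho/\epsilon)I_p\}$. Given $W$, the variables $G_k=(\nu_k-\rho W_k)/\sqrt\rho$ are independent and standard normal. Define $x$ by $p\bar\Phi(x)=12\sqrt v/\epsilon^2$, so that $x^2\sim\log(p^2/v)$. Call $k$ high if $G_k\ge x$ and low if $G_k\le-x$. Then (A3) holds with $N_1=N_2=p\bar\Phi(x)$.

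Let $\mathcal E$ consist of the ordered pairs with $U_{kl}<\rho(W_k-W_l)+2x\sqrt\rho$. Its high–low pairs are missed, so Lemma A.1 shows that $|\mathcal E|<\epsilon p^2$ with probability at least $1-\alpha'-\epsilon>1/2$. On that event $H\ge2(1-4\epsilon)x\sqrt\rho$. The median of $H$ is at least this large for some $\nu$. Letting $\epsilon\downarrow0$ gives the lower bound for $\mathcal L(\infty)$.

When $\Sigma=I_p$, the intervals $W_k-W_l\pm(2c_\alpha)^{1/2}$ form a sequence procedure of constant length. The same lower bound therefore holds for $\mathcal L^{\rm EL}$.

For Remark 2, let $\Sigma$ have unit diagonal and $\gamma<1$. Adding independent $N(0,\gamma\Sigma)$ noise to $(1-\gamma)^{1/2}W$ gives a vector $Y'$ with covariance $M$. The intervals $(1-\gamma)^{-1/2}(Y'_k-Y'_l\pm\sigma_{kl}\sqrt{c_\alpha})$ again form a sequence procedure with nonrandom lengths. The lower bound applies to it, and $\gamma\to0$ when $b=o(p)$. ∎

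**Proof of Theorem 3.2.**

*Upper bound.* Use Algorithm 1 with the norm rule. Take $F\in\mathcal F_1$, $\theta_n\in\Theta_n(S)$, and any subsequence along which $\sqrt r\,\Pi\theta_n$ converges. By Theorem 4.1, the limit law of $|W|^2$ has mean at most $p+S$ and variance at most $6p$. Hence $|W|^2<p+S+10\sqrt p$ with limiting probability at least $0.94$.

For $p\ge100$, this event implies $W\in\mathcal A$ and $\hat t\le2S+(20+192/\alpha)\sqrt p$. The bound follows from Theorem 4.2 and (3), because $\gamma\le b/p$, $z^2=O\{\log(p^2/v)\}$ and $p^{-2}=O(\psi)$.

*First term of the lower bound.* Fix $\epsilon$ depending only on $\alpha$, and put $S_*=\max(S,\sqrt p)$. We may assume $v\ge p$. Indeed, a procedure for a smaller $v$ is also one for $v=p$, and $\log(1+pS_*)\le3\log(1+S_*)$. Put $y=pS_*/v$ and apply Lemma A.2 with
$$x_1^2=\tfrac23\log\Big(1+\frac{\epsilon y}{3K}\Big),\qquad\pi_1=\frac{Kv}{p^2}e^{x_1^2},\qquad x_2=0,\qquad\pi_2=\tfrac14,$$
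where $K\ge1$ is a constant.

Since $y\le p^2/v$, we have $\pi_1\le2K(v/p^2)^{1/3}\to0$. Since $(x_1+T)^2/2\le x_1^2+T^2$, we have $N_1\ge Ke^{-T^2}v/p$, while $N_2=pe^{-T^2/2}/4$. Thus (A3) holds for large $p$ if $K$ is large enough in terms of $\epsilon$. Moreover,
$$\pi_1\sinh(x_1^2/2)\le\frac{Kv}{2p^2}\big(e^{3x_1^2/2}-1\big)=\frac{\epsilon S_*}{6p}.$$

If $S\le\sqrt p$, this is (A5), and the median of $H$ at $\nu=0$ is at least $x_1/2$. If $S>\sqrt p$, it gives $E_Q|\nu|^2=2p\pi_1x_1^2\le\epsilon S$. Then (A4) implies
$$Q(H\ge x_1/2,\ |\nu|^2\le S)\ge1-\alpha'-4\epsilon>1/2,$$
so the median is at least $x_1/2$ for some $\nu$ with $|\nu|^2\le S$. By concavity, $x_1^2\ge\{2\epsilon/(9K)\}\log(1+y)$. This gives the first term of $\psi$.

*Second term of the lower bound.* Put $s=\lceil(3v)^{1/2}\rceil$ and form $g=\lfloor p/s\rfloor$ disjoint groups of $s$ treatments. Then $g\to\infty$ and $\log g\sim\frac12\log(p^2/v)$. For treatment $k$ in group $a$, let
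$$X_{ik}=\vartheta_a+(\eta_{ia}+\varepsilon_{ik})/\sqrt2,$$
and let $X_{ik}=\varepsilon_{ik}$ for ungrouped treatments. All the $\eta_{ia}$ and $\varepsilon_{ik}$ are independent and standard normal, so $F\in\mathcal F_1$.

Let $\bar\eta_a$ be the average over all $n$ blocks. The variables $W_a=\sqrt{2n}\,\vartheta_a+\sqrt n\,\bar\eta_a$ are independent with unit variance. The data are a function of $W$ and of the variables $\eta_{ia}-\bar\eta_a$ and $\varepsilon_{ik}$, which are independent of $W$ and free of $\vartheta$.

A valid procedure reports $s^2$ intervals for each $\vartheta_a-\vartheta_{a'}$. We merge them by voting, a device studied by Gasparin and Ramdas (2024). Take the convex hull of the points lying in at least two thirds of them. If $V<v$, every merged interval covers, because $v\le s^2/3$.

Any two of the selected points lie together in at least one third of the intervals. The merged length is thus at most three times their average length. Since $m/\{s^2g(g-1)/2\}\to1$, rescaling by $\sqrt{2n}$ gives, for large $p$ and then large $n$, a sequence procedure in dimension $g$ with $v=1$ and average half-length at most $4(2n/r)^{1/2}H$.

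By the preceding step with $S=0$, the median of that half-length at $\vartheta=0$ is at least a constant times $(\log g)^{1/2}$. As $r/n=b/p$, we obtain
$$\mathcal L(S)^2\ge\mathcal L(0)^2\ge c\,(b/p)\log(p^2/v).$$
The larger of the two lower bounds is at least half their sum.

*The last assertion.* By Theorem 3.1, $\{\mathcal L(0)/\mathcal L^{\rm EL}\}^2$ has the order of
$$\frac{\log(1+p^{3/2}/v)}{\log(p^2/v)}+\frac bp .$$
Along a subsequence with $\log v/\log p\to\beta$, the first term tends to $(3/2-\beta)/(2-\beta)>0$ if $\beta<3/2$, and to zero otherwise. ∎

**Proof of Theorem 3.3.** Use Algorithm 1 with the counting rule. At the complete null, $W\to N(0,I_p)$. Theorem 4.3 and (3) give, for large $p$,
$$\mathcal L(0)\le\{\omega(\beta)+4\delta\}L+2z\sqrt\gamma+o(1).$$
Since $z=O(L)$, $\gamma\to0$ and $q$ is arbitrary, the upper bound follows.

For the lower bound we may assume $\beta<3/2$. Let $(h_1,h_2)$ attain the maximum in (A1), and fix a small $\eta>0$. Choose the parameters of Lemma A.2 as follows.

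- If $\xi(h_i)>0$, take $x_i=\{\xi(h_i)-\eta\}L$ and $\pi_i=\epsilon e^{-x_i^2/2}/(6\sqrt p)$. Then $\log N_i/\log p\to1/2-\{\xi(h_i)-\eta\}^2>h_i$.
- If $\xi(h_i)=0$, take $x_i=0$ and $\pi_i=1/4$. Then $\log N_i/\log p\to1\ge h_i$.

The first case occurs at least once, because $\omega(\beta)>0$. Hence $\min(N_1,N_2)\to\infty$ and $N_1N_2/v\to\infty$. For large $p$, all the hypotheses of Lemma A.2 hold, including (A5). It follows that
$$\mathcal L(0)\ge(1-8\epsilon)\{\omega(\beta)-2\eta\}L .$$
Letting $\epsilon,\eta\downarrow0$ completes the proof. ∎
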